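# Strategic Robustness Without Convexity: Pure Equilibria in Dynamic Games with Bounded State Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategically robust dynamic equilibria are known to exist in convex games whose fictitious adversaries are weak enough to face concave problems. We show that strong adversaries make convexity unnecessary. We consider deterministic discrete-time games with an arbitrary drift, additive unconstrained inputs, quadratic input costs and penalties, and arbitrary bounded state costs. All such finite-horizon games have a pure equilibrium, both in open loop and in subgame-perfect Markov policies, if and only if each adversary can cancel its player's input for no more than the player pays to apply it. For a shared input channel with scalar weights and positive disturbance penalties, we also find the exact threshold for uniqueness. In discounted games with jointly full actuation, locally bounded drift, and no disturbance penalty, the cancellation condition is necessary and sufficient to guarantee pure stationary $\varepsilon$-equilibria. Exact ones exist if, in addition, a trace inequality holds, the costs are continuous, and the drift is a homeomorphism. None of these inequalities involves the drift, the state costs, the horizon, or the discount factor.

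**Index Terms:** Dynamic games, strategic robustness, nonconvex games, Markov perfect equilibrium.

## I. Introduction

Many objectives in multi-agent control are not convex. An obstacle can be passed on either side, a task is completed or missed, and rewards saturate. Best responses then jump, and a game with two scalar inputs and one stage may have no pure Nash equilibrium. Feedback compounds the problem, because each player's cost-to-go inherits the jumps in the others' future policies. Over an infinite horizon, a game with deterministic transitions can lack even approximate stationary equilibria in mixed strategies [7].

Velasevic, Lanzetti, and Mazumdar [1] introduced strategically robust dynamic equilibria. Each player optimizes against a fictitious adversary, which takes over the inputs of the other players and pays for departing from their policies. The existence results of [1] cover convex open-loop games and linear-quadratic closed-loop games. They require penalties *large* enough to make each adversary's problem concave.

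We ask what happens when the penalties are *small*: can strategic robustness create pure equilibria in games that have none? It can. Suppose that the adversary can undo any move of its player at a price no higher than the player's own effort. For each next state that the adversary may aim for, the player's cost is then a convex quadratic in their own input. The robust cost is the supremum of these quadratics, so it is convex whatever the cost-to-go. We show that this is exactly the regime in which existence is guaranteed, and that it also yields stationary equilibria without any noise in the dynamics.

### Contributions

Throughout, inputs are additive and unconstrained, input costs and penalties are quadratic, and state costs are bounded.

1. *Existence.* One matrix inequality per player is necessary and sufficient for all finite-horizon games to have a pure equilibrium. The same inequalities govern open-loop and Markov subgame-perfect equilibria (Theorem 1).
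2. *Uniqueness.* For a shared input channel with scalar weights and positive disturbance penalties, one further inequality is necessary and sufficient for the subgame-perfect equilibrium to be always unique. The equilibrium is then a Lipschitz function of the uncontrolled next state, even for discontinuous costs (Theorem 2).
3. *Stationarity.* Consider discounted games with jointly full actuation, locally bounded drift, and no disturbance penalty. The inequalities of Theorem 1 characterize when pure stationary $\varepsilon$-equilibria always exist. Under an additional trace inequality, exact ones exist for continuous costs and a drift that is a homeomorphism (Theorem 3).

### Related work

For static games, Lanzetti et al. [2] prove that strategically robust equilibria exist in mixed strategies, and in pure strategies when the game is concave. Aggregative games are treated in [3]. Mazumdar, Panaganti, and Shi [4] obtain tractable equilibria under conditions that do not depend on the payoffs, in finite games with randomized, boundedly rational players.

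The closest idea is due to Dvijotham, Fazel, and Todorov [5]. They show that a single risk-averse controller under Gaussian input noise faces a convex problem, for any bounded state cost, once the control weight dominates a multiple of the inverse noise covariance. The convexity statement in Lemma 5 is a deterministic counterpart of their observation, and it rests on the classical semiconvexity of sup-convolutions [6]. Our contribution is the equilibrium theory: necessity of the condition, the uniqueness threshold, and stationarity.

General existence theorems for stationary Nash equilibria on a continuum of states rely on noisy transitions [8], [9]. Deterministic results use special structure, such as symmetric extraction of a scalar resource [10]. Levy's counterexample [7], which lies outside our class, shows that some structure is needed. Our $\varepsilon$-equilibria come from a standard discretization, as in [11]. Our exact equilibria come from a set-valued limit, an approach reminiscent of [12]. The main difficulty is to turn that limit into a single-valued policy.

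### Notation

We write $\|x\|_Q^2=x^\top Qx$ and $\operatorname{osc}V=\sup V-\inf V$. The pseudoinverse is denoted by $\dagger$, and $\mathbb B(y,t)$ is the closed ball with center $y$ and radius $t$. The superscript $-i$ refers to all players but $i$. Thus $B=[B^1\ \cdots\ B^N]$, and $B^{-i}$ omits the $i$-th block.

## II. Dynamics, costs, and cancellation

There are $N\ge2$ players, and the state $x_t\in\mathbb R^n$ obeys

$$x_{t+1}=f_t(x_t)+\sum_{j=1}^NB^ju^j_t,\qquad u^j_t\in\mathbb R^{n_j},\quad B^j\neq0. \tag{1}$$

A closed-loop policy sets $u^j_t=\pi^j_t(x_0,\dots,x_t)$. It is *Markov* if it depends only on $(t,x_t)$. An open-loop policy is an input sequence, chosen for a given $x_0$. All policies are pure. Since nothing is random, we do not require them to be measurable.

Following [1], the strategically robust cost of player $i$ is

$$J^i(\pi^i,\pi^{-i})=\sup_{d}\ q^i_T(x_T)+\sum_{t=0}^{T-1}\Big[q^i_t(x_t)+\|u^i_t\|^2_{R^i}-s^i\|d_t\|^2-m^i\|d_t-u^{-i}_t\|^2\Big]. \tag{2}$$

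All policies in (2) are evaluated along the fictitious trajectory $x_{t+1}=f_t(x_t)+B^iu^i_t+B^{-i}d_t$. For fixed policies, maximizing over sequences $d$ is the same as maximizing over adversarial feedback laws.

We call $B^i$, $R^i\succ0$, the disturbance penalty $s^i\ge0$, and the deviation penalty $m^i>0$ the *weights*. A *game* with these weights consists of a horizon $T$, arbitrary maps $f_t:\mathbb R^n\to\mathbb R^n$, and arbitrary bounded functions $q^i_t:\mathbb R^n\to\mathbb R$.

**Definition 1 (equilibrium [1]).** A profile $\pi$ is a strategically robust dynamic equilibrium, or simply an *equilibrium*, if $J^i(\pi^i,\pi^{-i})\le J^i(\tilde\pi^i,\pi^{-i})$ for every $i$ and every $\tilde\pi^i$ with the same information structure, open or closed loop. A closed-loop equilibrium is *subgame perfect* if this holds after every state history.

**Example 1 (motivating).** Let $T=1$, $x_1=u^1+u^2\in\mathbb R$, and

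$$b(\eta)=\eta^2/(1+\eta^2).$$

Player 1 pays $(u^1)^2+2(1-b(x_1))$ and wants to leave the origin. Player 2 pays $(u^2)^2+b(x_1)$ and wants to stay there. A pure Nash equilibrium would satisfy $u^1=b'(x_1)$ and $u^2=-b'(x_1)/2$. If $x_1=0$, player 1 is at a strict local maximum of their cost. If $x_1\ne0$, the inputs have opposite signs, and player 1 can reach $-x_1$ with less effort. Hence there is no pure Nash equilibrium.

**Definition 2 (cancellation condition).** The weights satisfy the *cancellation condition* if

$$G^i:=B^i(R^i)^{-1}(B^i)^\top-\frac{1}{s^i+m^i}B^{-i}(B^{-i})^\top\preceq0\qquad\text{for all }i. \tag{C}$$

The matrix $G^i$ also appears in the best-response Riccati equation of [1]. To interpret its sign, let

$$\Lambda^i:=(s^i+m^i)\big(B^{-i}(B^{-i})^\top\big)^\dagger .$$

For $v$ in the range of $B^{-i}$, we have $\|v\|^2_{\Lambda^i}=\min\{(s^i+m^i)\|e\|^2:B^{-i}e=v\}$. This is the adversary's price for shifting the next state by $v$. By Schur complements, (C) is equivalent to

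$$\operatorname{range}B^i\subseteq\operatorname{range}B^{-i}\quad\text{and}\quad(B^i)^\top\Lambda^iB^i\preceq R^i\qquad\text{for all }i. \tag{3}$$

So the adversary can cancel any input $u^i$ at a price of at most $\|u^i\|^2_{R^i}$.

**Example 2 (shared channel and platoon).** By a *shared channel* we mean $B^i=I$ and $R^i=r^iI$ for all $i$. Then (C) reads $s^i+m^i\le(N-1)r^i$.

In the platoon of [1], the state consists of the $N-1$ gaps between $N$ vehicles, and each input is a scalar displacement with weight $r^i$. A displacement of one vehicle is canceled by displacing all the others equally. Hence (C) reads $(N-1)(s^i+m^i)\le r^i$.

**Remark 1 (scope).** Condition (C) fails if some player controls a direction that the others cannot reach. Otherwise, it holds for all sufficiently small penalties. Quadratic state costs could make (2) infinite in this regime, which is why we take the state costs bounded.

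## III. The finite horizon: existence and uniqueness

### A. Existence

**Theorem 1 (existence without convexity).** *Fix the weights. The following are equivalent.*

1. *Condition (C) holds.*
2. *Every game has an open-loop equilibrium from every initial state.*
3. *Every game has a subgame-perfect equilibrium in Markov policies.*
4. *Every game with $T=1$, $f_0=0$, and bounded real-analytic costs has an equilibrium.*

Under (C), neither the drift nor the state costs need to be continuous. Conversely, if a single player violates (C), existence fails in a one-stage analytic game, however robust the others are.

**Example 3 (motivating, continued).** In Example 1, take $s^i=0$ and $m^i\le1$. When the other player applies zero input, each robust cost is even and, by Lemma 5, convex. So $(0,0)$ is an equilibrium. Player 1 no longer gains from escaping to either side, because the adversary can bring the state back cheaply.

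### B. Uniqueness

**Theorem 2 (uniqueness with a shared channel).** *Consider a shared channel satisfying (C), with $s^i>0$ for all $i$. Let*

$$\rho:=\sum_{i=1}^N\frac{m^i}{(N-1)r^i-s^i}.$$

*(a) If $\rho<1$, every game has exactly one subgame-perfect equilibrium. It has the form $u_t=\phi_t(f_t(x_t))$, where $\phi_t$ is Lipschitz with a constant that depends only on the weights.*

*(b) If $\rho\ge1$, some one-stage game has a continuum of equilibria.*

For identical weights with $s>0$, this gives a complete picture. Existence is guaranteed exactly when $s+m\le(N-1)r$. Existence and uniqueness are guaranteed exactly when $s+Nm<(N-1)r$.

## IV. The infinite horizon

We now take $f$ and the bounded costs $q^i$ to be time-invariant, and we fix a discount factor $\beta\in(0,1)$. From the initial state $x$, the robust cost is

$$J^i(x;\pi^i,\pi^{-i})=\sup_d\ \limsup_{T\to\infty}\sum_{t=0}^{T-1}\beta^t\Big[q^i(x_t)+\|u^i_t\|^2_{R^i}-s^i\|d_t\|^2-m^i\|d_t-u^{-i}_t\|^2\Big].$$

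**Definition 3 (stationary equilibrium).** Policies $u^i_t=\pi^i(x_t)$ form a *stationary $\varepsilon$-equilibrium* if $J^i(x;\pi^i,\pi^{-i})\le J^i(x;\tilde\pi^i,\pi^{-i})+\varepsilon$ for every $x$, every $i$, and every history-dependent $\tilde\pi^i$. For $\varepsilon=0$, we speak of a *stationary equilibrium*.

Our main result concerns $s^i=0$. In this case the adversary can reproduce the others' inputs at no charge, so $J^i$ bounds the cost that player $i$ actually incurs.

**Theorem 3 (stationary equilibria).** *Let $s^i=0$ for all $i$, and let $B$ have rank $n$.*

*(a) Condition (C) holds if and only if a stationary $\varepsilon$-equilibrium exists for all locally bounded $f$, all bounded $q^i$, all $\beta\in(0,1)$, and all $\varepsilon>0$.*

*(b) Suppose that (C) holds and that*

$$\tau:=\sum_{i=1}^N\operatorname{tr}\big((R^i)^{-1}(B^i)^\top\Lambda^iB^i\big)<n. \tag{4}$$

*Then a Borel stationary equilibrium exists for every homeomorphism $f$ of $\mathbb R^n$, all bounded continuous $q^i$, and every $\beta\in(0,1)$. If $n=1$, it can be taken of the form $\phi\circ f$ with $\phi$ Lipschitz.*

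Invertible linear maps and sampled flows of globally Lipschitz vector fields are homeomorphisms. If every $B^{-i}$ has rank $n$, then (C) and (4) hold for all sufficiently small $m^i$. The threshold does not shrink as the costs grow or as $\beta\to1$.

With identical weights, (4) implies (C) in both cases of Example 2, and the two thresholds differ by the factor $(N-1)/N$:

| | Condition (C) | Condition (4) |
|---|---|---|
| Shared channel | $m\le(N-1)r$ | $m<(N-1)r/N$ |
| Platoon | $m\le r/(N-1)$ | $m<r/N$ |

More precisely, that factor is the one for the platoon. For the shared channel it is $1/N$.

Inequality (4) addresses a difficulty specific to worst-case costs. An adversary can exploit a policy at a single state, so null sets cannot be ignored. A limit of approximate equilibria may assign several action profiles to one state, and different adversaries may rely on different ones. Under (4), these profiles can be spread over distinct nearby states. The resulting policy may be discontinuous when $n\ge2$.

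With a shared channel, small positive disturbance penalties give regular policies in every dimension.

**Proposition 4 (Lipschitz stationary equilibria).** *Under the hypotheses of Theorem 2(a), suppose also that $\sum_{j\ne i}s^j\le r^i$ for all $i$. For all locally bounded $f$, bounded $q^i$, and $\beta\in(0,1)$, there is a stationary equilibrium $\phi\circ f$, where $\phi$ has the Lipschitz constant of Theorem 2(a).*

## V. Conclusion

In games with additive unconstrained inputs, quadratic input costs, and bounded state costs, strategic robustness guarantees pure finite-horizon equilibria exactly when each adversary can afford to cancel its player's input. Under the further assumptions of Section IV, it also yields stationary equilibria of deterministic discounted games. We do not know whether (4) can be removed from Theorem 3(b). We also make no claim of efficient computation, since evaluating a robust cost is a nonconcave maximization.

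## VI. Proofs

We use the Kakutani–Fan–Glicksberg theorem [13]: a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point.

### A. The stage game

Let $\kappa_i=m^i/(s^i+m^i)\in(0,1]$. For bounded $V$, define

$$\mathcal S^iV(y)=\sup_e\ V(y+B^{-i}e)-(s^i+m^i)\|e\|^2 .$$

The operator $\mathcal S^i$ is monotone, commutes with adding constants, and satisfies $V\le\mathcal S^iV\le\sup V$.

Given $W=(W^1,\dots,W^N)$ and $z\in\mathbb R^n$, the *stage game* has costs

$$c^i(W^i;z,u)=\|u^i\|^2_{R^i}-s^i\kappa_i\|u^{-i}\|^2+W^i(y^i),\qquad y^i=z+B^iu^i+\kappa_iB^{-i}u^{-i}.$$

A *stage equilibrium* is a pure Nash equilibrium of this game. Completing the square as in [1], with $e=d-\kappa_iu^{-i}$, gives

$$\sup_d\Big\{\|u^i\|^2_{R^i}-s^i\|d\|^2-m^i\|d-u^{-i}\|^2+V(z+B^iu^i+B^{-i}d)\Big\}=c^i(\mathcal S^iV;z,u). \tag{5}$$

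Under (C), every $B^{-i}$ has the same range $\mathcal R$ as $B$. We call $W^i$ *$i$-semiconvex* if $v\mapsto W^i(z+v)+\|v\|^2_{\Lambda^i}$ is convex on $\mathcal R$ for every $z$.

**Lemma 5 (convexity of the stage game).** *Let (C) hold.*

*(a) If $V$ is bounded, then $\mathcal S^iV$ is $i$-semiconvex.*

*(b) Let each $W^i$ be bounded and $i$-semiconvex. Then $c^i$ is continuous in $u$ and convex in $u^i$, every best response satisfies $\|u^i\|^2_{R^i}\le\operatorname{osc}W^i$, and a stage equilibrium exists at every $z$.*

*(c) If moreover $\mathcal R=\mathbb R^n$, then $W^i$ is Lipschitz with constant $\operatorname{osc}W^i+\|\Lambda^i\|$.*

*Proof.* (a) For $v\in\mathcal R$,

$$\mathcal S^iV(z+v)+\|v\|^2_{\Lambda^i}=\sup_{w\in\mathcal R}\ V(z+w)-\|w\|^2_{\Lambda^i}+2w^\top\Lambda^iv ,$$

which is a supremum of affine functions of $v$.

(b) Add and subtract $\|y^i-z\|^2_{\Lambda^i}$. This writes $c^i$ as a finite convex function of $u$ plus a quadratic. The Hessian of the quadratic in $u^i$ is $2(R^i-(B^i)^\top\Lambda^iB^i)\succeq0$, by (3). Continuity and convexity follow.

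Any $u^i$ outside the ellipsoid $\|u^i\|^2_{R^i}\le\operatorname{osc}W^i$ is strictly worse than $0$. The best-response correspondence therefore maps the product of these ellipsoids to itself. It has closed graph and nonempty convex values, so it has a fixed point.

(c) The function $W^i$ is locally Lipschitz. Where it has a gradient $p$, semiconvexity gives $W^i(y+h)\ge W^i(y)+p^\top h-\|h\|^2_{\Lambda^i}$. Take $h$ to be a unit vector along $p$. ∎

**Lemma 6 (failure without cancellation).** *If (C) fails, there are bounded, nonnegative, real-analytic functions $g^i$ and a number $\varepsilon_0>0$ such that the stage game with $W^i=\mathcal S^ig^i$ and $z=0$ has no pure $\varepsilon_0$-equilibrium.*

*Proof.* After relabeling, $\xi^\top G^1\xi>0$ for some $\xi$. By perturbing $\xi$, we may assume that $(B^2)^\top\xi\neq0$. For $j=1,2$, set

$$a_j=\xi^\top B^j(R^j)^{-1}(B^j)^\top\xi,\qquad\gamma_j=\|(B^{-j})^\top\xi\|^2/(s^j+m^j).$$

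These four numbers are positive, and $\gamma_1<a_1$. With $b$ as in Example 1, let $b_1=K(1-b)$ and $b_2=b/(2\gamma_2)$, where $K>0$ is chosen below. Take $g^j(x)=b_j(\xi^\top x)$ for $j=1,2$, and $g^j=0$ otherwise. Then $\mathcal S^jg^j(y)=w_j(\xi^\top y)$ for $j=1,2$, where

$$w_j(\zeta)=\sup_\eta\ b_j(\eta)-(\eta-\zeta)^2/\gamma_j$$

is even and continuous. We have $w_1(0)=K$, and $w_1(1)-K\to-1/\gamma_1$ as $K\to\infty$. Since $\gamma_1<a_1$, we can fix $K$ with

$$1/a_1+w_1(1)<w_1(0). \tag{6}$$

Suppose that $u$ is a stage equilibrium. Then $u^j=0$ for $j\ge3$. For $j=1,2$, the number $v_j=\xi^\top B^ju^j$ minimizes

$$v\mapsto v^2/a_j+w_j(v+\kappa_jv_{3-j}).$$

Since $b''\le2$, the maximization defining $w_2$ is strongly concave. Its maximizer $\eta$ solves $\zeta=\eta-b'(\eta)/4$. The right side is odd and strictly increasing, so $\eta$ has the sign of $\zeta$. Hence $w_2$ is differentiable, and $w_2'(\zeta)=b_2'(\eta)$ has the sign of $\zeta$. The first-order condition of player 2 is

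$$2v_2/a_2+w_2'(v_2+\kappa_2v_1)=0 .$$

If $v_2=0$, this gives $v_1=0$, which contradicts (6). Otherwise we may assume $v_2>0$, by symmetry. Then $v_2+\kappa_2v_1<0$, so $v_1<0$ and $0<\kappa_1v_2<|v_1|$. The deviation $v=-v_1-2\kappa_1v_2$ reverses the sign of the argument of $w_1$ and has $|v|<|v_1|$. It is strictly better for player 1, a contradiction.

So there is no stage equilibrium. For $\varepsilon\le1$, comparison with the zero input shows that all $\varepsilon$-equilibria lie in one compact set. The costs are continuous, so there is no $\varepsilon$-equilibrium for small $\varepsilon$. ∎

### B. Proofs for the finite horizon

*Proof of Theorem 1.* Statements 2 and 3 each imply 4. Statement 4 implies 1 by (5) and Lemma 6.

*1 implies 3.* Set $V^i_T=q^i_T$. Given bounded functions $V^i_{t+1}$, let $W^i_t=\mathcal S^iV^i_{t+1}$. By Lemma 5, we can choose a stage equilibrium $\phi_t(z)$ for each $z$. Put

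$$\pi_t=\phi_t\circ f_t,\qquad V^i_t(x)=q^i_t(x)+c^i(W^i_t;f_t(x),\pi_t(x)).$$

The map $\phi_t$ is bounded by Lemma 5(b). Hence $V^i_t$ is bounded, and the recursion continues.

Let the other players follow $\pi^{-i}$, and let $L_t$ be the $t$-th summand in (2). If player $i$ follows $\pi^i$, then (5) gives $L_t+V^i_{t+1}(x_{t+1})\le V^i_t(x_t)$ for every $d_t$. Suppose instead that player $i$ uses an arbitrary policy, and let $\delta>0$. By (5) and the stage equilibrium property, some $d_t$ gives $L_t+V^i_{t+1}(x_{t+1})\ge V^i_t(x_t)-\delta$. Summing and letting $\delta\to0$ shows that, after any history, $\pi^i$ costs $V^i_t(x_t)$ and no policy costs less.

*1 implies 2.* Fix $x_0$. The fictitious trajectory is determined by the net inputs $B^iu^i_t+B^{-i}d_t$. The total state cost of player $i$ is therefore a bounded function $V^i$ of their stack in $\mathbb R^{nT}$. By (5), the open-loop game is a stage game at $z=0$ for the weights $I_T\otimes B^i$, $I_T\otimes R^i$, $s^i$, $m^i$. These weights satisfy (C), so Lemma 5 applies. ∎

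*Proof of Theorem 2.* Here $\Lambda^i=\lambda_iI$ with $\lambda_i=(s^i+m^i)/(N-1)$. Put

$$\theta_i=\lambda_i/r^i\le1,\qquad\alpha_i=1-\kappa_i\in(0,1),\qquad\ell_i=\frac{\theta_i}{1-\alpha_i\theta_i}.$$

Then $\rho=\sum_i\kappa_i\ell_i$. As is usual for aggregative games, we work with the total input $U=\sum_ju^j$, so that $y^i=\alpha_iu^i+z+\kappa_iU$.

(a) Fix bounded $i$-semiconvex functions $W^i$. Take stage equilibria at two points $z$ and $z'$, and write $\Delta$ for differences between them. By optimality, $2\lambda_iy^i-2r^iu^i$ is a subgradient of the convex function $W^i+\lambda_i\|\cdot\|^2$ at $y^i$. Monotonicity of subgradients gives

$$\langle\Delta y^i,\Delta u^i-\theta_i\Delta y^i\rangle\le0 .$$

Let $e^i=\Delta z+\kappa_i\Delta U$. Substituting $\Delta y^i=\alpha_i\Delta u^i+e^i$ and dividing by $\alpha_i(1-\alpha_i\theta_i)>0$ yields

$$\langle\Delta u^i+e^i/\alpha_i,\ \Delta u^i-\ell_ie^i\rangle\le0 .$$

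Thus $\Delta u^i$ lies in the ball that has the segment from $-e^i/\alpha_i$ to $\ell_ie^i$ as a diameter. In particular, $\langle\Delta u^i,e^i\rangle\le\ell_i\|e^i\|^2$ and $\|\Delta u^i\|\le C\|e^i\|$, where $C$ denotes constants that depend only on the weights. Therefore

$$\|\Delta U\|^2=\sum_i\frac{\langle\Delta u^i,e^i-\Delta z\rangle}{\kappa_i}\le\rho\|\Delta U\|^2+C\|\Delta z\|\big(\|\Delta U\|+\|\Delta z\|\big).$$

Since $\rho<1$, we obtain $\|\Delta U\|\le C\|\Delta z\|$, and hence $\|\Delta u\|\le C\|\Delta z\|$. The stage equilibrium is therefore unique and Lipschitz in $z$.

Let $\pi$ be the equilibrium constructed for Theorem 1. Suppose that another subgame-perfect equilibrium agrees with $\pi$ after time $t$. Its continuation costs are then $V^i_{t+1}$. By (5), applied to deviations at time $t$ only, its actions after any history form a stage equilibrium for $W_t$ at $f_t(x_t)$. So it also agrees with $\pi$ at time $t$. Backward induction gives uniqueness.

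(b) By continuity, choose $\tilde\theta_i\in(0,\theta_i]$ such that $\tilde\ell_i=\tilde\theta_i/(1-\alpha_i\tilde\theta_i)$ satisfy $\sum_i\kappa_i\tilde\ell_i=1$. Let

$$W^i(y)=\max\{-r^i\tilde\theta_i\|y\|^2,-1\},\qquad g^i(x)=\inf_y\ W^i(y)+\lambda_i\|x-y\|^2 .$$

Both functions are bounded, and $W^i$ is $i$-semiconvex. Biconjugation of $W^i+\lambda_i\|\cdot\|^2$ gives $\mathcal S^ig^i=W^i$. Consider the one-stage game with $f_0=0$ and terminal costs $g^i$.

For small $U\in\mathbb R^n$, set $u^i=\kappa_i\tilde\ell_iU$. These inputs sum to $U$ and satisfy $u^i=\tilde\theta_iy^i$, which is the first-order condition of player $i$. By Lemma 5(b), they form an equilibrium. ∎

### C. Proofs for the infinite horizon

By adding constants, we may assume that $0\le q^i\le\bar q$. Let $\bar v=\bar q/(1-\beta)$, so that $\bar q+\beta\bar v=\bar v$. If (C) holds and $B$ has rank $n$, then $\Lambda^i\succ0$ and

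$$\mathcal S^iV(y)=\sup_x\ V(x)-\|x-y\|^2_{\Lambda^i}. \tag{7}$$

Only points $x$ with $\|x-y\|^2_{\Lambda^i}\le\operatorname{osc}V$ matter in this supremum.

**Lemma 7 (verification).** *Let $V^i$ be bounded, let $W^i=\mathcal S^i(\beta V^i)$, and let $\delta\ge0$. Suppose that, for all $x$ and $i$,*

$$c^i(W^i;f(x),\pi(x))-\delta\ \le\ V^i(x)-q^i(x)\ \le\ \inf_{u^i}c^i\big(W^i;f(x),(u^i,\pi^{-i}(x))\big)+\delta .$$

*Then $\pi$ is a stationary $2\delta/(1-\beta)$-equilibrium.*

*Proof.* Let $L_t$ be the undiscounted $t$-th summand of $J^i$. Under $\pi^i$, (5) gives $L_t+\beta V^i(x_{t+1})\le V^i(x_t)+\delta$ for every $d_t$. Under any $\tilde\pi^i$ and for any $\delta'>\delta$, some $d_t$ gives $L_t+\beta V^i(x_{t+1})\ge V^i(x_t)-\delta'$. Multiply by $\beta^t$ and sum. Since $V^i$ is bounded,

$$J^i(x;\pi)\le V^i(x)+\frac{\delta}{1-\beta},\qquad J^i(x;\tilde\pi^i,\pi^{-i})\ge V^i(x)-\frac{\delta'}{1-\beta}.$$

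Let $\delta'\downarrow\delta$. ∎

*Proof of Theorem 3(a).* Assume (C) and fix $\eta>0$. Partition $\mathbb R^n$ into countably many cells $E_k$ on which $f$ and every $q^i$ vary by at most $\eta$. Since $f$ is locally bounded, we can arrange that each bounded set meets finitely many cells. Pick $x_k\in E_k$.

Consider the arrays $(u^i_k,v^i_k)_{i,k}$ with $\|u^i_k\|^2_{R^i}\le\bar v$ and $0\le v^i_k\le\bar v$. They form a convex set that is compact in the product topology. Given an array, let $V^i=v^i_k$ on $E_k$, and let $W^i=\mathcal S^i(\beta V^i)$. Map the array to all $(\hat u,\hat v)$ such that

$$\hat u^i_k\in\arg\min_{u^i}c^i\big(W^i;f(x_k),(u^i,u^{-i}_k)\big),\qquad\hat v^i_k=q^i(x_k)+\min_{u^i}c^i\big(W^i;f(x_k),(u^i,u^{-i}_k)\big).$$

The minimum lies in $[0,\beta\bar v]$. By Lemma 5, this correspondence maps the set to itself and has nonempty convex values. By (7), the restriction of $W^i$ to a bounded set depends continuously on finitely many $v^i_k$. Hence the graph is closed.

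Take a fixed point and set $\pi=u_k$ on $E_k$. By Lemma 5(c), the $W^i$ have a Lipschitz constant $L$ independent of $\eta$. Lemma 7 applies with $\delta=(1+L)\eta$, and $\eta$ is arbitrary.

Now suppose that (C) fails. Take $g^i$ and $\varepsilon_0$ from Lemma 6, with $0\le g^i\le\bar g$. Let $f=0$, $q^i=g^i/\beta$, $\beta\le1/2$, and $\varepsilon\le1$. Suppose that $\pi$ is a stationary $\varepsilon$-equilibrium, with costs $J^i(x)$.

The choice $d_t=u^{-i}_t$ gives $J^i\ge q^i$. The deviation to zero input gives $J^i\le q^i+2\bar g+1$. Thus $0\le\beta J^i-g^i\le\beta(2\bar g+1)$. By (5), deviating to $u^i$ at time $0$ only costs

$$q^i(x)+c^i\big(\mathcal S^i(\beta J^i);0,(u^i,\pi^{-i}(x))\big).$$

Hence $\pi(x)$ is an $(\varepsilon+\beta(2\bar g+1))$-equilibrium of the game in Lemma 6. This is impossible when $\varepsilon$ and $\beta$ are small. ∎

For part (b), let $\mathcal K$ be the set of all $W$ such that each $W^i$ is $i$-semiconvex and $0\le W^i\le\beta\bar v$. By Lemma 5(c), its elements are uniformly Lipschitz. So $\mathcal K$ is convex and compact under locally uniform convergence, which on $\mathcal K$ coincides with pointwise convergence. It is also invariant under mollification.

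Since $s^i=0$, every $y^i$ equals the next state $y=z+Bu$. We therefore describe stage equilibria by pairs $(y,u)$, and recover $z$ as $Z(y,u)=y-Bu$. Call $(y,u)$ an *equilibrium pair* for $W$ if $u$ is a stage equilibrium at $Z(y,u)$. If $W\in\mathcal K$ is smooth, convexity shows that the equilibrium pairs form the graph $\Gamma(W)$ of the map

$$u^i(y)=-\tfrac12(R^i)^{-1}(B^i)^\top\nabla W^i(y),\qquad i=1,\dots,N. \tag{8}$$

Convergence of sets is in the Painlevé–Kuratowski sense. That is, $\Gamma_k\to\Gamma$ if every point of $\Gamma$ is a limit of points $p_k\in\Gamma_k$, and every cluster point of any sequence $p_k\in\Gamma_k$ lies in $\Gamma$. Any sequence of subsets of a Euclidean space that all meet a fixed compact set has a subsequence converging to a nonempty closed set [14, Thm. 4.18].

The next lemma is the only place where (4) is needed for existence.

**Lemma 8 (no vertical pieces).** *Let $s^i=0$, let $B$ have rank $n$, and let (C) and (4) hold. Let $W_k\in\mathcal K$ be smooth, with $\Gamma(W_k)\to\Gamma$. Then $Z$ is not constant on any nonempty relatively open subset of $\Gamma$.*

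*Proof.* Let $u_k$ be the map (8) for $W_k$, and let $Z_k(y)=y-Bu_k(y)$. Define

$$H^i_k=\tfrac12\nabla^2W^i_k+\Lambda^i\succeq0,\qquad\mu_k=\sum_i\operatorname{tr}\big((R^i)^{-1}(B^i)^\top H^i_kB^i\big),\qquad\nu_k=\sum_i\operatorname{tr}H^i_k .$$

Below, $C$ denotes constants independent of $k$ and of the radius $t\in(0,1]$. We have $0\le\mu_k\le C\nu_k$, and

$$\operatorname{div}Z_k=n-\tau+\mu_k,\qquad\|Du_k\|\le C\big(1+\sqrt{\mu_k\nu_k}\big),\qquad\int_{\mathbb B(y,2t)}(1+\nu_k)\le Ct^{n-1}. \tag{9}$$

The identity follows from $Du^i_k=-(R^i)^{-1}(B^i)^\top(H^i_k-\Lambda^i)$. The second bound follows by writing $H^i_k=(H^i_k)^{1/2}(H^i_k)^{1/2}$ and taking Frobenius norms. The third follows from the divergence theorem and the uniform bound on $\nabla W^i_k$.

Suppose that the claim fails. Then there are $(y_*,u_*)\in\Gamma$ and $a\in(0,1]$ such that $Z$ equals a constant $z_*$ on the part of $\Gamma$ where $\|y-y_*\|\le3a$ and $\|u-u_*\|\le2a$. By convergence of the graphs,

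$$\eta_k:=\sup\big\{\|Z_k(y)-z_*\|:\ \|y-y_*\|\le3a,\ \|u_k(y)-u_*\|\le2a\big\}\to0,$$

and there are $y_k\to y_*$ with $u_k(y_k)\to u_*$. We consider only large $k$.

*Step 1: $u_k$ has small variation where it is close to $u_*$, at every scale.* For $0<t\le a$, let

$$\Omega_k(t)=\{y\in\mathbb B(y_k,t):\|u_k(y)-u_*\|\le a\}.$$

Take smooth cutoffs $\chi$ and $\zeta$ with values in $[0,1]$. The first equals $1$ on $\mathbb B(u_*,a)$ and is supported in $\mathbb B(u_*,2a)$. The second equals $1$ on $\mathbb B(y_k,t)$, is supported in $\mathbb B(y_k,2t)$, and has $\|\nabla\zeta\|\le C/t$. Integration by parts and (9) give

$$\int\zeta\,\chi(u_k)\operatorname{div}Z_k=-\int\big\langle Z_k-z_*,\nabla(\zeta\,\chi(u_k))\big\rangle\le C\eta_kt^{n-1}.$$

Since $\tau<n$, the divergence of $Z_k$ is at least a positive multiple of $1+\mu_k$. This gives the first bound below, and the second then follows from (9) and the Cauchy–Schwarz inequality:

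$$\int_{\Omega_k(t)}(1+\mu_k)\le C\eta_kt^{n-1},\qquad\int_{\Omega_k(t)}\|Du_k\|\le C\sqrt{\eta_k}\,t^{n-1}. \tag{10}$$

*Step 2: at some scale, $u_k$ is nearly a constant other than $u_*$.* Let $\psi(u)=\max\{0,1-\|u-u_*\|/a\}$. The mean of $\psi(u_k)$ over $\mathbb B(y_k,t)$ is continuous in $t$. It tends to $\psi(u_k(y_k))>1/2$ as $t\to0$, and it is at most $C\eta_k/t$ by (10). It therefore equals $1/2$ at some $t_k\in(0,a)$, and $t_k\le C\eta_k\to0$.

On the unit ball, define $\tilde u_k(e)=u_k(y_k+t_ke)$. The functions $\psi(u)$ and $\psi(u)u$ are Lipschitz and vanish outside $\mathbb B(u_*,a)$. By the second bound in (10), the gradients of $\psi(\tilde u_k)$ and $\psi(\tilde u_k)\tilde u_k$ tend to zero in $L^1$. By the Poincaré inequality, along a subsequence both functions converge almost everywhere to constants, the first to $1/2$. Hence $\tilde u_k$ converges almost everywhere to a constant $\hat u$ with $\psi(\hat u)=1/2$. In particular, $\hat u\neq u_*$.

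*Step 3: semiconvexity forces $\hat u=u_*$.* The functions

$$\tilde W^i_k(e)=\big(W^i_k(y_k+t_ke)-W^i_k(y_k)\big)/t_k$$

are uniformly Lipschitz and vanish at $0$. Along a further subsequence, they converge uniformly on the unit ball to some $\tilde W^i$. We have $(B^i)^\top\nabla\tilde W^i_k=-2R^i\tilde u^i_k$, so $(B^i)^\top\nabla\tilde W^i=-2R^i\hat u^i$ in the sense of distributions. Since $\tilde W^i$ is continuous, it follows that $\tilde W^i(B^ih)=-2h^\top R^i\hat u^i$ for all small $h$.

On the other hand, semiconvexity at $y_k$ gives

$$\tilde W^i_k(B^ih)\ge-2h^\top R^iu^i_k(y_k)-t_k\|B^ih\|^2_{\Lambda^i}.$$

In the limit, $h^\top R^i(u^i_*-\hat u^i)\ge0$ for all small $h$. Hence $\hat u^i=u^i_*$ for every $i$, which contradicts Step 2. ∎

*Proof of Theorem 3(b).* We first solve a set-valued version of the problem and then select a policy from the solution.

*Step 1: a set-valued Bellman operator.* For $p=(y,u)$ and $W\in\mathcal K$, define the continuous functions

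$$X(p)=f^{-1}(Z(p)),\qquad v^i_W(p)=q^i(X(p))+\|u^i\|^2_{R^i}+W^i(y).$$

At an equilibrium pair, comparison with the zero input gives $\|u^i\|^2_{R^i}+W^i(y)\le\beta\bar v$. Hence $u$ is uniformly bounded and $0\le v^i_W(p)\le\bar v$.

Call a closed set $\Gamma$ of equilibrium pairs for $W$ *complete* if $Z(\Gamma)=\mathbb R^n$. For such a set, let

$$\mathcal T^i(W,\Gamma)(y')=\sup_{p\in\Gamma}\ \beta v^i_W(p)-\|X(p)-y'\|^2_{\Lambda^i}.$$

This function is $i$-semiconvex and at most $\beta\bar v$. It is nonnegative, because some $p\in\Gamma$ has $X(p)=y'$. So $\mathcal T(W,\Gamma)\in\mathcal K$. Only pairs with $\|X(p)-y'\|^2_{\Lambda^i}\le\bar v$ matter in the supremum. Since $y=f(X(p))+Bu$, these lie in a compact set that depends on $y'$ but not on $(W,\Gamma)$.

The operator $\mathcal T$ is continuous in the following sense. Let $\Gamma_k$ be complete for $W_k$, with $W_k\to W$ and $\Gamma_k\to\Gamma$. Then $\Gamma$ is complete for $W$, and

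$$\mathcal T(W_k,\Gamma_k)\to\mathcal T(W,\Gamma). \tag{11}$$

Indeed, the equilibrium inequalities pass to the limit, and the pairs lying over a fixed $z$ are bounded. This proves completeness. At a fixed $y'$, approximating a maximizer in $\Gamma$ by points of $\Gamma_k$ bounds the lower limit in (11). Taking cluster points of maximizers in $\Gamma_k$ bounds the upper limit.

*Step 2: a set-valued fixed point.* Let $\omega_k$ be a smooth probability density supported in $\mathbb B(0,1/k)$. For $W\in\mathcal K$, the graph $\Gamma(W*\omega_k)$ is complete for $W*\omega_k$ by Lemma 5(b). It depends continuously on $W$ by (8). Hence

$$W\mapsto\mathcal T\big(W*\omega_k,\Gamma(W*\omega_k)\big)$$

is a continuous map from $\mathcal K$ to itself, and it has a fixed point $\bar W_k$.

Let $W_k=\bar W_k*\omega_k$. The uniform Lipschitz bound gives $\|W_k-\bar W_k\|_\infty\to0$. Along a subsequence, $W_k\to W$ and $\Gamma(W_k)\to\Gamma$. By (11), $\Gamma$ is complete for $W$ and

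$$W=\mathcal T(W,\Gamma). \tag{12}$$

*Step 3: a selection with dense range.* Let $O_1,O_2,\dots$ be a countable base of nonempty relatively open subsets of $\Gamma$. The map $X$ takes infinitely many values on each $O_l$. Otherwise, by continuity, it would be constant on a nonempty relatively open subset, contrary to Lemma 8. We can therefore choose $p_l\in O_l$ inductively so that the states $X(p_l)$ are distinct.

Set $\sigma(X(p_l))=p_l$. At every other state $x$, let $\sigma(x)$ be the lexicographically smallest point of the nonempty compact set $\{p\in\Gamma:X(p)=x\}$. The map $\sigma$ is Borel, satisfies $X(\sigma(x))=x$, and has dense range in $\Gamma$.

Let $\pi(x)$ be the $u$-component of $\sigma(x)$, and let $V^i(x)=v^i_W(\sigma(x))$. Then $\pi(x)$ is a stage equilibrium for $W$ at $f(x)$, and $V^i(x)=q^i(x)+c^i(W^i;f(x),\pi(x))$. A continuous function has the same supremum over $\Gamma$ as over a dense subset. Hence (7) and (12) give

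$$\mathcal S^i(\beta V^i)=\mathcal T^i(W,\Gamma)=W^i .$$

By Lemma 7 with $\delta=0$, $\pi$ is a stationary equilibrium.

Finally, let $n=1$. Since every $B^i\neq0$, we have $\nu_k\le C\mu_k$, and (9) gives $\|u_k'\|\le CZ_k'$. Integrating and passing to the limit shows that $u$ is a Lipschitz function of $Z$ on $\Gamma$. ∎

*Proof of Proposition 4.* Let $\mathcal K'$ be the set of all $W$ such that each $W^i$ is $i$-semiconvex, $W^i\le\beta\bar v$, and

$$\sum_i\big(W^i(y^i)+\lambda_i\|y^i-x\|^2\big)\ge0\qquad\text{for all }x,y^1,\dots,y^N. \tag{13}$$

These conditions imply $W^i\ge-(N-1)\beta\bar v$. By Lemma 5(c), $\mathcal K'$ is compact under locally uniform convergence. It is convex and contains $0$.

By the proof of Theorem 2(a), each $W\in\mathcal K'$ has a unique stage equilibrium $\phi_W(z)$, which has the stated Lipschitz constant in $z$. It is continuous in $(W,z)$, because it is bounded and has closed graph. Let

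$$V^i_W(x)=q^i(x)+c^i\big(W^i;f(x),\phi_W(f(x))\big).$$

Comparison with the zero input gives $V^i_W\le\bar v$. For a lower bound, apply (13) with the points $y^i$ of the stage game and with $x=z+\sum_ju^j$. Since $\lambda_i\|y^i-x\|^2\le s^i(1-\kappa_i)\|u^{-i}\|^2$, we obtain

$$\sum_ic^i(W^i;z,u)\ge\sum_i\big(r^i\|u^i\|^2-s^i\|u^{-i}\|^2\big)\ge0 .$$

Hence $\sum_iV^i_W\ge0$, and the $V^i_W$ are uniformly bounded. By (7), the map $W\mapsto(\mathcal S^i(\beta V^i_W))_i$ sends $\mathcal K'$ to itself. Since $f$ is locally bounded, $V_W$ depends continuously on $W$, uniformly on bounded sets, so this map is continuous. At a fixed point $W$, Lemma 7 with $\delta=0$ shows that $\phi_W\circ f$ is a stationary equilibrium. ∎
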